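# MINIMAX ADAPTIVE INVARIANT DENSITY ESTIMATION UNDER A POINCARÉ INEQUALITY ALONE

Claude

*Autonomous unpublished manuscript*

A stationary diffusion in $\mathbb R^d$, $d\ge2$, is observed on $[0,T]$, and its invariant density has anisotropic Hölder smoothness $s_1\le\dots\le s_d$. Known fast rates for estimating this density rely on a Nash inequality or on heat kernel bounds. We assume only ellipticity and a Poincaré inequality, and determine the sup-norm minimax rate, including logarithms, for every smoothness vector. If $1/s_1+1/s_2\le1$, the exponent involves only the $d-2$ largest indices. If $1/s_1+1/s_2>1$, small traps in regions of low density produce a new rate, $(\log T/T)^{1/(1+\sum_i1/s_i)}$. One kernel estimator, which does not use the smoothness, is optimal in both regimes.

*MSC2020 subject classifications.* 62M05, 62G07, 62G20.

*Key words and phrases.* Ergodic diffusion, Poincaré inequality, anisotropy, adaptation.

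## 1. Introduction

A continuous trajectory of an ergodic diffusion can be more informative about the invariant density than an independent sample. Proofs of this fact in higher dimensions usually have two ingredients. A spectral gap or mixing condition controls correlations at long times, and a bound on the transition density controls them at short times. The second ingredient is much the more fragile, since it typically requires uniform bounds on the coefficients. This paper determines what can be achieved without it.

We observe $(X_t)_{0\le t\le T}$, a stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t\tag{1.1}$$
in $\mathbb R^d$, $d\ge2$, with invariant law $\mu(dx)=\rho(x)\,dx$. The risk of an estimator is
$$\mathcal R_T^{(q)}(\hat\rho,\rho):=\big(\mathbf E\|\hat\rho-\rho\|_\infty^q\big)^{1/q},\qquad q\ge1,$$
where the supremum norm is taken over all of $\mathbb R^d$. The density lies in an anisotropic Hölder ball $\mathcal H_d(\mathbf s,L)$ (Definition 2.4). For notational purposes only, we label the coordinates so that $s_1\le\dots\le s_d$. Put
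$$S:=\sum_{i=1}^d\frac1{s_i},\qquad \kappa:=\frac1{s_1}+\frac1{s_2},\qquad S':=S-\kappa,\qquad \iota:=\begin{cases}1,&d=2\text{ or }s_2<s_3,\\0,&\text{otherwise.}\end{cases}$$

*Estimation under short-time bounds.* Dalalyan and Reiß [4] obtained fast pointwise rates over isotropic classes. Our starting point is the adaptive result of Strauch [15, Theorem 3.4], whose $\boldsymbol\beta+\mathbf 1$ is our $\mathbf s$. For $d\ge3$, gradient drift and $\sigma=\mathrm{Id}$, under both a Poincaré and a Nash inequality, it gives the sup-norm rate
$$(\log T/T)^{1/(2+(1-2/d)S)}.\tag{1.2}$$

Amorino [1] and Amorino and Gloter [2] discovered that the two smallest indices can be removed from the exponent. For globally Lipschitz coefficients satisfying a drift condition, [2] identifies the pointwise minimax rate $((\log T)^\iota/T)^{1/(2+S')}$. It also gives an adaptive estimator with this rate for local $L^2$ loss. Dexheimer, Strauch and Trottner [5] treat nonreversible mixing processes. Their estimator needs no knowledge of the ergodic constants and attains the isotropic case of (1.2) on bounded domains, up to an iterated logarithm. All these upper bounds use transition density estimates.

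*The diffusion framework.* Write $C^1_b$ for the bounded, continuously differentiable functions on $\mathbb R^d$.

**DEFINITION 1.1.** Let $\Sigma(\mathcal C_0)$ be the set of laws $\mathbf P$ of stationary solutions of (1.1) such that:

(A1) $b$ and $\sigma$ are locally Lipschitz, $\sigma\sigma^\top\ge\mathrm{Id}$, and solutions do not explode;

(A2) $\mu$ has a density $\rho$ and satisfies
$$\operatorname{Var}_\mu(g)\le\mathcal C_0\int|\nabla g|^2\,d\mu,\qquad g\in C_b^1.\tag{PI}$$

Let $\mathbb H(\mathbf s,L,\mathcal C_0)$ be the subset on which $\rho\in\mathcal H_d(\mathbf s,L)$.

No growth rate or Lipschitz constant is fixed, and reversibility is not required. The class contains the model of [15] with its Nash condition deleted.

*Statement of main results.* For every $\mathbf s\in(0,\infty)^d$, every $L>0$ and all sufficiently large $\mathcal C_0$, we prove that
$$\inf_{\hat\rho}\sup_{\mathbb H(\mathbf s,L,\mathcal C_0)}\mathcal R^{(q)}_T(\hat\rho,\rho)\asymp\varphi_T(\mathbf s):=\begin{cases}\Big(\dfrac{(\log T)^{1+\iota}}T\Big)^{1/(2+S')},&\kappa\le1,\\[3mm]\Big(\dfrac{\log T}T\Big)^{1/(1+S)},&\kappa>1.\end{cases}\tag{1.3}$$
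Since $(1+S)-(2+S')=\kappa-1$, the rate is the larger of the two expressions for large $T$. The upper bound holds for every $\mathcal C_0$ and is attained without knowledge of $\mathbf s$ or $L$. For $\kappa<1$ it is also attained without knowledge of $\mathcal C_0$. The lower bound already holds for gradient diffusions with $\sigma=\mathrm{Id}$.

To compare (1.3) with (1.2), let $d\ge3$ and let $\bar s:=d/S$ be the harmonic mean of the indices.

(i) If $\bar s\ge2$, then (1.3) is never slower than (1.2). If $\bar s>2$ and the $s_i$ are not all equal, it is faster by a power of $T$, although the hypotheses are weaker.

(ii) If $\bar s<2$, no estimator attains (1.2) once the Nash condition is deleted.

(iii) The exponent $1/(2+S')$ of [2] is attainable under (A1)–(A2) if and only if $\kappa\le1$. This also holds for $d=2$, where the nearly parametric rate is therefore lost when $\kappa>1$.

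For $\kappa>1$, smaller classes with heat kernel bounds admit faster rates [2, 5]. We do not claim those rates for our estimator.

The main new tool is geometric. In the first two variables, every point at which $\rho$ takes a value $a>0$ is a corner of a rectangle of area at least $ca^{\kappa\vee1}$ on which $\rho\ge ca$. This fact takes the place of the heat kernel bound.

*Outline of the paper.* Section 2 states the probabilistic and analytic tools. Section 3 defines the estimator and states the theorems. The proofs are in Appendices A–D.

## 2. Preliminaries

Let $(P_t)$ be the transition semigroup, and let $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ refer to $L^2(\mu)$. Set
$$\mathcal D(g):=\int(g^2+|\nabla g|^2)\rho\,dx .$$
Constants $c,C>0$ may change from line to line. They depend only on $d,q,\mathbf s,L,\mathcal C_0$ and the kernel.

### 2.1. Functional inequalities

We first explain why the Nash inequality has to be removed.

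**REMARK 2.1.** Condition $(\mathcal M4)$ of [15] reads
$$\|f\|_\mu^{d+2}\le\Big(\mathcal C_1\|f\|_\mu^2+\mathcal C_2\int|\nabla f|^2d\mu\Big)^{d/2}\|f\|_{L^1(\mu)}^2,$$
and there $\rho$ is positive and continuous. Insert $f=\phi((\cdot-x)/\varepsilon)$, with $0\ne\phi\in C_c^\infty$ fixed, and let $\varepsilon\to0$. Both sides have order $\varepsilon^{d(d+2)/2}$, and the limit gives
$$\rho(x)^{d/2+1}\le C_\phi\,\mathcal C_2^{d/2}\rho(x)^{d/2+2}.$$
Thus $\rho$ is bounded away from zero on $\mathbb R^d$, which is impossible. If the test functions include $C_c^\infty$, the class in [15] is therefore empty as defined.

The next two lemmas adapt known methods. The first uses the resolvent decomposition of Kipnis and Varadhan [10].

**LEMMA 2.2.** *Let $\mathbf P\in\Sigma(\mathcal C_0)$ and $t>0$.*

*(i) For $f\in L^2(\mu)$, $\operatorname{Var}_\mu(P_tf)\le e^{-t/\mathcal C_0}\operatorname{Var}_\mu(f)$.*

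*(ii) If $f$ is bounded and Lipschitz, and $\langle f,g\rangle_\mu^2\le N\mathcal D(g)$ for all $g\in C_b^1$, then*
$$\operatorname{Var}\Big(\int_0^tf(X_r)\,dr\Big)\le22(1+\mathcal C_0)Nt.$$

The second is a Bernstein inequality for pieces of the path. It uses the comparison of León and Perron [11], as developed by Jiang, Sun and Fan [9].

**LEMMA 2.3.** *Let $\mathbf P\in\Sigma(\mathcal C_0)$ and $\Delta\ge2\mathcal C_0$. Let $F$ be a measurable path functional with $|F|\le B$, and put $F_k:=F((X_{(k-1)\Delta+t})_{0\le t\le\Delta})$. For $z>0$, with probability at least $1-2e^{-z}$,*
$$\Big|\frac1n\sum_{k=1}^nF_k-\mathbf EF_1\Big|\le8\sqrt{\frac{z\,\mathbf EF_1^2}n}+\frac{32Bz}n.$$

### 2.2. Nonnegative anisotropic Hölder functions

**DEFINITION 2.4.** Put $m_i:=\lceil s_i\rceil-1$. A function $f$ belongs to $\mathcal H_d(\mathbf s,L)$ if, for all $i$, all $0\le k\le m_i$ and all $t\in\mathbb R$,
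$$\|\partial_i^kf\|_\infty\le L,\qquad\|\partial_i^{m_i}f(\cdot+te_i)-\partial_i^{m_i}f\|_\infty\le L|t|^{s_i-m_i}.$$
The smallest such $L$ is denoted by $\|f\|_{\mathbf s}$.

For $\psi:\mathbb R\to\mathbb R$, write $\psi_{\mathbf h}(x):=\prod_ih_i^{-1}\psi(x_i/h_i)$. Suppose that $\psi$ is bounded and compactly supported, has integral one, and has vanishing moments of orders $1,\dots,\max_im_i$. Taylor expansion in one coordinate at a time gives
$$\|\psi_{\mathbf h}*f-f\|_\infty\le C\sum_ih_i^{s_i},\qquad f\in\mathcal H_d(\mathbf s,L).\tag{2.1}$$

For indices at most two, inequalities of Glaeser's type [7] keep a nonnegative function comparable to its value $a$ over distances $ca^{1/s_i}$. This fails for larger indices unless a flatness condition is added; see Ray and Schmidt-Hieber [14]. We avoid such a condition by letting the shape of the rectangle, and the quadrant it occupies, depend on the point. Put $\bar\kappa:=\kappa\vee1$.

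**LEMMA 2.5.** *Let $0\le f\in\mathcal H_2((s_1,s_2),L)$ and $a:=f(y)>0$. There is an axis-parallel rectangle $R$, with corner $y$ and sides at most one, such that*
$$|R|\ge ca^{\bar\kappa}\qquad\text{and}\qquad f\ge ca\ \text{ on }R.$$

This yields the estimate required in Lemma 2.2(ii).

**PROPOSITION 2.6.** *Let $0\le\rho\in\mathcal H_d(\mathbf s,L)$ and $0<\delta\le1/3$. Let $Q$ be an axis-parallel box with sides $h_i\in[\delta^{1/s_i}/2,\delta^{1/s_i}]$. For all $g\in C_b^1$,*
$$\Big(\frac1{|Q|}\int_Q|g|\rho\Big)^2\le C\,\Theta(\delta)\,\mathcal D(g),\qquad\Theta(\delta):=\delta^{1-S}+\delta^{-S'}\big(\log(1/\delta)\big)^\iota.$$

## 3. Adaptive estimation of the invariant density

Fix a symmetric Lipschitz kernel $K$, supported in $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,\mathfrak b$. Put
$$V_{\mathbf h}:=\prod_ih_i,\qquad B_{\mathbf h}:=\|K\|_\infty^d/V_{\mathbf h},\qquad\Lambda:=\|K\|_{L^1}^d\ge1.$$

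### 3.1. Selection rule

As in [15], we use the convolution comparison of Goldenshluger and Lepski [8, 12]. In our model the variance bound depends on the unknown smoothness, so we estimate the variance from blocks of the trajectory. For independent data, empirical variances are used in a related way by Patschkowski and Rohde [13].

*Auxiliary quantities.* Choose $\tau\in(0,T/2]$ and set $n:=\lfloor T/\tau\rfloor$ and $\Delta:=T/n\in[\tau,2\tau]$. Let
$$\mathcal G:=\{\mathbf h\in\{1,2^{-1},2^{-2},\dots\}^d:\ V_{\mathbf h}\ge1/n\}.$$
For $\mathbf h\in\mathcal G$, define
$$Y_k^{\mathbf h}(x):=\frac1\Delta\int_{(k-1)\Delta}^{k\Delta}K_{\mathbf h}(X_t-x)\,dt,\qquad\hat\rho_{\mathbf h}:=\frac1n\sum_{k=1}^nY_k^{\mathbf h},\qquad\hat v_{\mathbf h}:=\sup_x\frac1n\sum_{k=1}^nY_k^{\mathbf h}(x)^2.$$
Thus $\hat\rho_{\mathbf h}$ is the usual kernel estimator. With $\epsilon_n:=(q+5)(d+2)(\log n)/n$, put
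$$\hat M(\mathbf h):=12\sqrt{\hat v_{\mathbf h}\epsilon_n}+124B_{\mathbf h}\epsilon_n.$$

*The selected bandwidth.* Set
$$\hat\Gamma(\mathbf h):=\max_{\boldsymbol\eta\in\mathcal G}\big[\|K_{\mathbf h}*\hat\rho_{\boldsymbol\eta}-\hat\rho_{\boldsymbol\eta}\|_\infty-2\Lambda\hat M(\boldsymbol\eta)\big]_+ .$$
Let $\hat{\mathbf h}$ minimise $\hat\Gamma+2\Lambda\hat M$ over $\mathcal G$. The estimator is $\hat\rho_{\hat{\mathbf h}}$.

### 3.2. Analysis of the selection rule

Write $\mathcal B(\mathbf h):=\|K_{\mathbf h}*\rho-\rho\|_\infty$ and $v_{\mathbf h}:=\sup_x\mathbf E[Y_1^{\mathbf h}(x)^2]$. The following oracle-type inequality involves the true second moments and needs no smoothness.

**THEOREM 3.1.** *There are $C$ and $n_0$, depending only on $d,q,K,\mathcal C_0$, such that for $\mathbf P\in\Sigma(\mathcal C_0)$, $\tau\ge2\mathcal C_0$ and $n\ge n_0$,*
$$\mathcal R_T^{(q)}(\hat\rho_{\hat{\mathbf h}},\rho)\le C\min_{\mathbf h\in\mathcal G}\Big\{\mathcal B(\mathbf h)+\sqrt{\frac{v_{\mathbf h}\log n}n}+\frac{\log n}{nV_{\mathbf h}}\Big\}.$$

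### 3.3. Main results

**THEOREM 3.2.** *Let $d\ge2$, $q\ge1$, $\mathbf s\in(0,\mathfrak b+1]^d$ and $L,\mathcal C_0>0$. For all large $T$ and all $\tau\in[2\mathcal C_0,\log T]$,*
$$\sup_{\mathbb H(\mathbf s,L,\mathcal C_0)}\mathcal R_T^{(q)}(\hat\rho_{\hat{\mathbf h}},\rho)\le C\max\Big\{\Big(\frac{\tau\log T}T\Big)^{\frac1{1+S}},\Big(\frac{(\log T)^{1+\iota}}T\Big)^{\frac1{2+S'}}\Big\}.\tag{3.1}$$
*In particular, any fixed $\tau\ge2\mathcal C_0$ gives the rate $\varphi_T(\mathbf s)$ simultaneously for all such $\mathbf s$ and $L$. The choice $\tau=\log T$ uses no model constant and gives this rate whenever $\kappa<1$.*

**THEOREM 3.3.** *Let $d\ge2$, $\mathbf s\in(0,\infty)^d$ and $L>0$. There is $\mathcal C_*=\mathcal C_*(d,\mathbf s,L)$ such that, for $\mathcal C_0\ge\mathcal C_*$ and $q\ge1$,*
$$\liminf_{T\to\infty}\ \inf_{\hat\rho}\ \sup_{\mathbb H(\mathbf s,L,\mathcal C_0)}\varphi_T(\mathbf s)^{-1}\,\mathcal R_T^{(q)}(\hat\rho,\rho)>0.$$
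*This remains true if the supremum is restricted to $\sigma=\mathrm{Id}$ and $b=-\nabla V$ with $V\in C^\infty$.*

Some restriction on $\mathcal C_0$ is necessary. The bound $\rho\le L$ forces the total variance of $\mu$ to stay away from zero, so the class is empty for small $\mathcal C_0$.

**REMARK 3.4.** The second regime has the following interpretation. A box with sides $\delta^{1/s_i}$, on which the density has order $\delta$, has mass of order $\delta^{1+S}$. Enclose it by a wall of much lower density, chosen so that the escape time has order one. The spectral gap survives, but the box is now entered only about $T\delta^{1+S}$ times. Equating this number with $\log T$ gives the rate. The same exponent occurs in regions of low density for independent observations [13].

## APPENDIX A: CONSEQUENCES OF THE POINCARÉ INEQUALITY

**PROOF OF LEMMA 2.2.** Let $\mathcal A$ be the generator. For bounded Lipschitz $f$ and $\lambda>0$, put $u:=\int_0^\infty e^{-\lambda r}P_rf\,dr$. By nonexplosion, $u$ is the bounded pointwise limit of the solutions of $\lambda u-\mathcal Au=f$ on growing balls with zero boundary values. Interior Schauder estimates [6, Chapter 6] show that $u\in C^2$ solves this equation on $\mathbb R^d$.

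By Itô's formula,
$$M_t:=u(X_t)-u(X_0)-\int_0^t(\lambda u-f)(X_r)\,dr=\int_0^t(\nabla u^\top\sigma)(X_r)\,dW_r.\tag{A.1}$$
This local martingale is bounded on bounded time intervals. Hence $\mathbf EM_t^2=t\mathsf e$, where $\mathsf e:=\int|\sigma^\top\nabla u|^2d\mu<\infty$. Itô's formula for $u^2$, stationarity, ellipticity and (PI) give
$$\lambda\|u\|_\mu^2+\mathsf e/2=\langle f,u\rangle_\mu,\qquad\mathsf e\ge\int|\nabla u|^2d\mu\ge\operatorname{Var}_\mu(u)/\mathcal C_0.\tag{A.2}$$
Thus $-\langle u,\mathcal Au\rangle_\mu\ge\operatorname{Var}_\mu(u)/(2\mathcal C_0)$. These functions $u$ are the resolvent images of a dense subspace of $L^2(\mu)$, so they form a core. The inequality extends to the whole domain of $\mathcal A$, and Gronwall's lemma gives (i).

For (ii), apply this construction to $f_0:=f-\int f\,d\mu$ with $\lambda=1/t$. Then $u$ is centred. By (A.1) and (A.2),
$$\mathbf E\Big(\int_0^tf_0(X_r)\,dr\Big)^2\le\big(3\|u\|_\mu+\sqrt{t\mathsf e}\big)^2\le11\big(\|u\|_\mu^2+t\mathsf e/2\big)=11t\langle f_0,u\rangle_\mu.$$
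Moreover,
$$\langle f_0,u\rangle_\mu^2=\langle f,u\rangle_\mu^2\le N(1+\mathcal C_0)\mathsf e\le2N(1+\mathcal C_0)\langle f_0,u\rangle_\mu .$$
Together these prove (ii). □

**PROOF OF LEMMA 2.3.** The odd-numbered path blocks form a stationary Markov chain $(Z_j)$. Denote its marginal law by $\pi$ and its transition operator by $\mathsf Q$. Successive blocks are separated by a time $\Delta$. By Lemma 2.2(i), $\mathsf Q$ has norm at most $e^{-1}\le1/2$ on the centred functions in $L^2(\pi)$. Therefore
$$|\langle g,\mathsf Qg'\rangle_\pi|\le\sqrt{\mathsf q(g)\mathsf q(g')},\qquad\mathsf q(g):=\tfrac12\pi(g)^2+\tfrac12\pi(g^2).$$

Let $v:=\mathbf EF_1^2$ and $|\lambda|\le1/(16B)$. Put $\theta:=8\lambda^2v$, $w:=\lambda(F-\pi(F))-\theta$ and $A:=e^{w/2}$. Then $\theta\le1/8$ and $w\le1/8$, so
$$\frac{e^w}{2-e^w}\le\frac1{1-2w}\le1+2w+8w^2 .$$
Integrating gives $\pi(A^2/(2-A^2))\le1-\theta+8\theta^2\le1$. Jensen's inequality then gives $\pi(A^2)\le1$.

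By the Cauchy–Schwarz inequality, $\pi(Ag)^2\le\pi((2-A^2)g^2)$, that is, $\mathsf q(Ag)\le\pi(g^2)$. Hence the operator $A\mathsf QA$ is a contraction, and
$$\mathbf E\exp\sum_{j=1}^mw(Z_j)=\langle A,(A\mathsf QA)^{m-1}A\rangle_\pi\le1 .$$
The same holds for the even-numbered blocks. Combining the two by Cauchy–Schwarz,
$$\mathbf E\exp\Big(\lambda\sum_{k=1}^n(F_k-\mathbf EF_1)\Big)\le e^{16n\lambda^2v},\qquad|\lambda|\le\frac1{32B}.$$
Chernoff's bound with $|\lambda|=\min\{\sqrt{z/(16nv)},1/(32B)\}$ finishes the proof. □

## APPENDIX B: RECTANGLES AND THE VARIANCE BOUND

### B.1. Proof of Lemma 2.5

Translate so that $y=0$. This subsection does not use the ordering of $s_1,s_2$. Define the mixed difference
$$\square f(t):=f(t_1,t_2)-f(t_1,0)-f(0,t_2)+f(0,0).$$

**LEMMA B.1.** *There is $C_1=C_1(s_1,s_2,L)$ with the following property. For $f\in\mathcal H_2((s_1,s_2),L)$ and $r_1,r_2\in(0,1]$, there is $\lambda\in\mathbb R$ such that*
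$$|\square f(t)-\lambda t_1t_2|\le C_1(r_1r_2)^{1/\bar\kappa},\qquad|t_1|\le r_1,\ |t_2|\le r_2.$$

PROOF. Take a smooth $\psi$ as in (2.1), and let $A_j$ be convolution with $\psi_{\mathbf h}$ for $h_i=2^{-j/s_i}$. Then $\|f-A_jf\|_\infty\le C2^{-j}$. Hence $f=\sum_{j\ge0}f_j$ uniformly, where $f_0:=A_0f$ and
$$f_{j+1}:=A_{j+1}f-A_jf=A_{j+1}(f-A_jf)-A_j(f-A_{j+1}f).$$
Differentiating the outer kernels gives
$$\|\partial_1^k\partial_2^lf_j\|_\infty\le C\,2^{j(k/s_1+l/s_2-1)},\qquad0\le k,l\le2.$$
In particular, $|\square f_j(t)|\le C\min\{2^{-j},2^{j(\kappa-1)}r_1r_2\}$. For $\kappa\ne1$, summation over $j$ proves the claim with $\lambda=0$.

Let $\kappa=1$. By symmetry, assume $r_1^{s_1}\ge r_2^{s_2}$. Choose $J\ge0$ with $2^{-J-1}<r_1^{s_1}\le2^{-J}$, and put $\lambda:=\sum_{j\le J}\partial_1\partial_2f_j(0)$. For $j\le J$,
$$|\square f_j(t)-t_1t_2\,\partial_1\partial_2f_j(0)|\le Cr_1r_2\big(2^{(j-J)/s_1}+2^{(j-J)/s_2}\big).$$
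For $j>J$,
$$|\square f_j(t)|\le2r_2\|\partial_2f_j\|_\infty\le Cr_22^{-j/s_1}.$$
Both sums are at most $Cr_1r_2$. □

We now prove Lemma 2.5. Let $m:=\lceil s_1\vee s_2\rceil$ and
$$\gamma:=\frac1{4(m+1)},\qquad\theta:=\frac{\gamma}{m2^{m+1}},\qquad\varrho_i:=\Big(\frac{\gamma a}{2L}\Big)^{1/s_i}\le1.$$
Since $a\le L$ and $\bar\kappa=\kappa\vee1$, we can fix $c_0>0$, independent of $a$, such that
$$C_1c_0^{1/\bar\kappa}\le\gamma/4,\qquad c_0a^{\bar\kappa}\le\min\{\varrho_1\varrho_2,\ \gamma a/L\}.$$
Whenever $r_1r_2=c_0a^{\bar\kappa}$, the error in Lemma B.1 is then at most $\gamma a/4$.

*Case 1: $f(te_i)>3a/4$ for $|t|\le\varrho_i$ and $i=1,2$.* Choose $r_i\le\varrho_i$ with $r_1r_2=c_0a^{\bar\kappa}$. Take a quadrant of $[-r_1,r_1]\times[-r_2,r_2]$ on which $\lambda t_1t_2\ge0$. There
$$f(t)=f(t_1,0)+f(0,t_2)-a+\square f(t)\ge a/2-\gamma a/4 .$$

*Case 2: the condition fails on one of the four half-axes.* By symmetry, assume that $\omega(t):=a-f(0,t)$ reaches $a/4$ in $(0,\varrho_2]$. For $k=1,\dots,m+1$, let $u_k$ be the first positive $t$ with $\omega(t)=k\gamma a$. Then $0<u_1<\dots<u_{m+1}\le\varrho_2$.

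The Taylor polynomial $P$ of $\omega$ at zero has degree at most $m$, satisfies $P(0)=0$, and obeys $|\omega-P|\le\gamma a/2$ on $[0,\varrho_2]$. In particular $P\ne0$. This forces $s_2>1$, so $|\omega'|\le L$ and $u_1\ge\gamma a/L$.

We claim that $u_k>\theta u_{k+1}$ for some $k\le m$. Suppose not. Lagrange interpolation of $P(t)/t$ gives
$$P(u_1)=\sum_{k=2}^{m+1}P(u_k)\frac{u_1}{u_k}\prod_{\substack{2\le j\le m+1\\j\ne k}}\frac{u_j-u_1}{u_j-u_k}.$$
Here $|P(u_k)|\le a$ and $u_1/u_k\le\theta$. Each factor in the product has modulus at most two, because $\theta\le1/2$. Hence $|P(u_1)|\le m2^{m-1}\theta a=\gamma a/4$. This contradicts $P(u_1)\ge\gamma a/2$.

Fix such a $k$. Apply Lemma B.1 with $r_2:=u_{k+1}$ and $r_1:=c_0a^{\bar\kappa}/r_2\le1$. Let $I$ be one of the intervals $[0,r_1]$, $[-r_1,0]$ on which $\lambda t_1\le0$. For $t\in I\times[0,u_k]$, nonnegativity of $f$ at $(t_1,r_2)$ gives
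$$\begin{aligned}f(t)&\ge f(t_1,t_2)-f(t_1,r_2)\\&=\omega(r_2)-\omega(t_2)+\square f(t_1,t_2)-\square f(t_1,r_2)\\&\ge\gamma a+\lambda t_1(t_2-r_2)-\gamma a/2\ \ge\ \gamma a/2.\end{aligned}$$
This rectangle has area $r_1u_k\ge\theta c_0a^{\bar\kappa}$. □

### B.2. Proof of Proposition 2.6

Put $\ell:=\log(1/\delta)\ge1$ and $F:=|\nabla g|\sqrt\rho$. For a set $E$, write $I(E):=|Q|^{-1}\int_{Q\cap E}|g|\rho$.

For $m=2$, and for $m=3$ when $d\ge3$, split $x=(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$ and define
$$\mathcal D_m(z):=\int_{\mathbb R^m}\big((g^2+|\nabla g|^2)\rho\big)(y,z)\,dy,\qquad k_m(y):=|y|^{1-m}\mathbf 1_{\{|y|\le2\}}.$$
Let $R_0\subset\mathbb R^m$ be a closed cube of side at most one that contains $y$. Let $g_{R_0}$ be the mean of $g(\cdot,z)$ on $R_0$. The potential estimate for convex sets [6, Lemma 7.16] states that
$$|g(y,z)-g_{R_0}|\le C\int_{R_0}k_m(y-y')\,|\nabla g(y',z)|\,dy'.\tag{B.1}$$

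Let $\pi_m$ be the uniform law on the projection of $Q$ to the first $m$ coordinates. We have the elementary bounds
$$k_2*k_2(y)\le C\big(1+\log_+(1/|y|)\big),\qquad k_3*k_3(y)\le C/|y|\le C|y_2y_3|^{-1/2}.$$
Evaluating them at $y-y'$ and integrating against $\pi_m(dy)\pi_m(dy')$ gives
$$\|k_2*\pi_2\|_{L^2}^2\le C\ell,\qquad\|k_3*\pi_3\|_{L^2}^2\le C(h_2h_3)^{-1/2}.\tag{B.2}$$

*Step 1: low density.* By Cauchy–Schwarz,
$$I(\{\rho\le\delta\})^2\le\delta|Q|^{-1}\mathcal D(g)\le C\delta^{1-S}\mathcal D(g).$$

*Step 2: planar sections.* Take $m=2$ and suppose that $a:=\rho(y,z)>\delta$. Apply Lemma 2.5 to $\rho(\cdot,z)$. Let the resulting rectangle $R$ have sides $r\le r'\le1$, and let $R_0\subset R$ be the square of side $r$ with corner $y$.

For $t\in[0,r']$, let $G(t)$ be the mean of $g$ across the short side of $R$ at position $t$. The one-dimensional Sobolev inequality and Jensen's inequality give
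$$g_{R_0}^2\le\sup G^2\le\frac2{r'}\int_0^{r'}(G^2+G'^2)\le\frac2{|R|}\int_R(g^2+|\nabla g|^2)\le Ca^{-1-\bar\kappa}\mathcal D_2(z).$$
Combine this with (B.1), using $\rho\ge ca$ on $R_0$ and $a>\delta$:
$$(|g|\rho)(y,z)\le C\delta^{(1-\bar\kappa)/2}\mathcal D_2(z)^{1/2}+C\sqrt a\,\big(k_2*F(\cdot,z)\big)(y).$$
The right side no longer involves $R$. Average in $y$, using (B.2) and $\|F(\cdot,z)\|_{L^2}^2\le\mathcal D_2(z)$. Then apply Cauchy–Schwarz in $z$, noting that $h_3\cdots h_d\asymp\delta^{S'}$. For every $A>0$ this gives
$$I(\{\delta<\rho\le A\})^2\le C\delta^{-S'}\big(\delta^{1-\bar\kappa}+A\ell\big)\mathcal D(g).\tag{B.3}$$
If $\iota=1$ or $\kappa>1$, the choice $A=L$ completes the proof. In the latter case we use $\ell\le C\delta^{1-\kappa}$.

*Step 3: removing the logarithm.* Suppose that $\iota=0$ and $\kappa\le1$. Then $d\ge3$, $h_2\asymp h_3$, and all $s_i$ exceed one, so $|\partial_i\rho|\le L$. Use (B.3) with $A=1/\ell$.

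It remains to treat points with $a:=\rho(y,z)>1/\ell$, where now $m=3$. On a cube with corner $y$ and side $\min\{1,(6L\ell)^{-1}\}$, we have $\rho(\cdot,z)\ge a/2$. By (B.1) and $a\le L$,
$$(|g|\rho)(y,z)\le C\ell^{3/2}\mathcal D_3(z)^{1/2}+C\big(k_3*F(\cdot,z)\big)(y).$$
Averaging as before, and using $\ell^3\le C/h_3$, we obtain
$$I(\{\rho>1/\ell\})^2\le C\,\frac{\ell^3+h_3^{-1}}{h_4\cdots h_d}\,\mathcal D(g)\le C\delta^{-S'}\mathcal D(g).\qquad\square$$

## APPENDIX C: PROOFS OF THE UPPER BOUNDS

**PROOF OF THEOREM 3.1.** Write $\xi_{\mathbf h}:=\hat\rho_{\mathbf h}-K_{\mathbf h}*\rho$.

*Step 1: a good event.* Apply (PI) to truncations of the coordinate functions. This shows that $\mu$ has a mean $x_*$ and that $\int|x-x_*|^2d\mu\le d\mathcal C_0$. Hence $U:=\{|x-x_*|>n^{q+1}\}$ satisfies $\mu(U)\le d\mathcal C_0n^{-2q-2}$.

Let $\mathcal N$ be an $n^{-3}$-net of the ball with centre $x_*$ and radius $n^{q+1}+\sqrt d$, with $|\mathcal N|\le Cn^{(q+4)d}$. Let $\Omega$ be the event on which both of the following hold:

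- the path spends time at most $T/n$ in $U$;
- the inequality of Lemma 2.3, with $z=n\epsilon_n$, holds for $Y_k^{\mathbf h}(x)$ and for $Y_k^{\mathbf h}(x)^2$, for all $\mathbf h\in\mathcal G$ and $x\in\mathcal N$.

Since $|\mathcal G|\le n^d$, Markov's inequality and a union bound give $\mathbf P(\Omega^c)\le Cn^{-2q}$.

Fix $\mathbf h$. Write $B=B_{\mathbf h}$, $v(x)=\mathbf E[Y_1^{\mathbf h}(x)^2]$ and $\hat v(x)=n^{-1}\sum_kY_k^{\mathbf h}(x)^2$. On $\Omega$, for $x\in\mathcal N$,
$$|\hat v(x)-v(x)|\le8\sqrt{B^2v(x)\epsilon_n}+32B^2\epsilon_n\le v(x)/2+64B^2\epsilon_n .$$
Thus $v(x)\le2\hat v(x)+128B^2\epsilon_n$, and so
$$|\xi_{\mathbf h}(x)|\le12\sqrt{\hat v_{\mathbf h}\epsilon_n}+123B\epsilon_n,\qquad\hat v(x)\le\tfrac32v_{\mathbf h}+64B^2\epsilon_n.$$
Since every $h_i\ge1/n$, the functions $\xi_{\mathbf h}$ and $\hat v$ have Lipschitz constants at most $CBn$ and $CB^2n$. For large $n$, passing from the net to the ball therefore adds at most $B\epsilon_n$ and $B^2\epsilon_n$, respectively.

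For $x$ outside the ball, the kernel is supported in $U$. Hence $|\xi_{\mathbf h}(x)|\le2B/n$ and $\hat v(x)\le B^2/n$. We conclude that on $\Omega$, for all $\mathbf h\in\mathcal G$,
$$\|\xi_{\mathbf h}\|_\infty\le\hat M(\mathbf h)\le C\big(\sqrt{v_{\mathbf h}\epsilon_n}+B_{\mathbf h}\epsilon_n\big).\tag{C.1}$$

*Step 2: comparison of bandwidths.* We have
$$K_{\mathbf h}*\hat\rho_{\boldsymbol\eta}-\hat\rho_{\boldsymbol\eta}=K_{\boldsymbol\eta}*(K_{\mathbf h}*\rho-\rho)+K_{\mathbf h}*\xi_{\boldsymbol\eta}-\xi_{\boldsymbol\eta}.$$
By (C.1), $\hat\Gamma(\mathbf h)\le\Lambda\mathcal B(\mathbf h)$ on $\Omega$. Since $K_{\mathbf h}*\hat\rho_{\hat{\mathbf h}}=K_{\hat{\mathbf h}}*\hat\rho_{\mathbf h}$, the definitions of $\hat\Gamma$ and $\hat{\mathbf h}$ give
$$\|\hat\rho_{\hat{\mathbf h}}-\hat\rho_{\mathbf h}\|_\infty\le\hat\Gamma(\mathbf h)+2\Lambda\hat M(\hat{\mathbf h})+\hat\Gamma(\hat{\mathbf h})+2\Lambda\hat M(\mathbf h)\le2\hat\Gamma(\mathbf h)+4\Lambda\hat M(\mathbf h).$$
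On $\Omega$, the loss is therefore at most $C(\mathcal B(\mathbf h)+\hat M(\mathbf h))$, and (C.1) applies.

On $\Omega^c$, the loss is at most $Cn+\mathcal B(\mathbf h)$, because $\|\hat\rho_{\hat{\mathbf h}}\|_\infty\le Cn$ and $\|\rho\|_\infty\le B_{\mathbf h}+\mathcal B(\mathbf h)$. This contributes at most $C/n+\mathcal B(\mathbf h)$ to the risk. □

**PROOF OF THEOREM 3.2.** Let $\delta$ be the maximum in (3.1). Then $\log(1/\delta)\asymp\log T$, and
$$\delta^{1+S}\ge\frac{\tau\log T}T,\qquad\delta^{2+S'}\ge\frac{(\log T)^{1+\iota}}T.\tag{C.2}$$
Choose dyadic $h_i\in[\delta^{1/s_i}/2,\delta^{1/s_i}]$. By (C.2), $nV_{\mathbf h}\ge c(\log T)/\delta$. Hence $\mathbf h\in\mathcal G$ for large $T$, and $(\log n)/(nV_{\mathbf h})\le C\delta$. By (2.1), $\mathcal B(\mathbf h)\le C\delta$.

Proposition 2.6 shows that $f=K_{\mathbf h}(\cdot-x)$ satisfies the hypothesis of Lemma 2.2(ii) with $N=C\Theta(\delta)$, uniformly in $x$. Therefore
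$$v_{\mathbf h}\le C\Theta(\delta)/\Delta+\Lambda^2L^2.$$
Either $\iota=1$ or $S'>0$, so $\Delta\le2\log T\le C\Theta(\delta)$. Using (C.2) and $\tau\ge2\mathcal C_0$, we obtain
$$\frac{v_{\mathbf h}\log n}n\le C\,\Theta(\delta)\frac{\log T}T\le C\delta^2 .$$
Theorem 3.1 now gives (3.1). The last assertion of the theorem follows because $1+S<2+S'$ when $\kappa<1$. □

## APPENDIX D: PROOF OF THE LOWER BOUND

We show that each of the two expressions in (1.3) is a lower bound, for every $\mathbf s$.

### D.1. Reduction

For a smooth positive density $\rho$ with bounded $\nabla\log\rho$, let $\mathbf P_\rho$ be the stationary law on $[0,T]$ of
$$dX_t=\tfrac12\nabla\log\rho(X_t)\,dt+dW_t.$$

**LEMMA D.1.** *Let $\rho_0$ be such a density, satisfying (PI) with constant $\mathcal C_0/2$. Let $g_1,\dots,g_N\in C_c^\infty$ have disjoint supports, each of $\rho_0$-mass at most $1/2$. Suppose that there are points $x_j$ such that, for all $j$,*
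$$0\le g_j\le g_j(x_j)\le1,\qquad\|\rho_0\|_{\mathbf s}+\|\rho_0g_j\|_{\mathbf s}\le L,\qquad T\int|\nabla g_j|^2\rho_0\le\tfrac12\log N.$$
*If $N$ exceeds an absolute constant, the minimax risk over the laws $\mathbf P_\rho\in\mathbb H(\mathbf s,L,\mathcal C_0)$ is at least $c\min_j\rho_0(x_j)g_j(x_j)$.*

PROOF. Put $\rho_j:=\rho_0(1+g_j)/Z_j$. The normalising constant satisfies $1\le Z_j\le1+g_j(x_j)/2$, so $\|\rho_j\|_{\mathbf s}\le L$. The ratio $\rho_j/\rho_0$ varies by a factor of at most two. By the bounded perturbation principle [3], $\rho_j$ satisfies (PI) with constant $\mathcal C_0$.

For $j\ge1$ and $k\in\{0,\dots,N\}\setminus\{j\}$,
$$\rho_j(x_j)-\rho_k(x_j)\ge\rho_0(x_j)g_j(x_j)/3.$$
By Girsanov's theorem, for large $N$,
$$\mathrm{KL}(\mathbf P_{\rho_j},\mathbf P_{\rho_0})=\int\rho_j\log\frac{\rho_j}{\rho_0}+\frac T8\int\frac{|\nabla g_j|^2}{(1+g_j)^2}\rho_j\le\log2+\frac{\log N}{16}\le\frac{\log N}{10}.$$
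We use [16, Theorem 2.5]: if $N+1$ hypotheses are $2r$-separated and their mean divergence from the null hypothesis is at most $\alpha\log N$, with $\alpha<1/8$, then every estimator has error at least $r$ with probability at least $c(\alpha)>0$ under one of them. The claim follows. □

Both constructions start from
$$\nu(x):=\prod_{i=1}^d\frac1{\pi r_0\cosh(x_i/r_0)},$$
with $r_0\ge1$ so large that $\|\nu\|_{\mathbf s}\le L/4$. Comparison with the two-sided exponential law, followed by tensorisation [3], gives (PI) for $\nu$ with constant $8r_0^2$. Also $|\partial_i^k\nu|\le C_k\nu$. In particular, $\nu$ varies by a bounded factor on cubes of fixed size.

For small $\delta$, put $h_i:=\delta^{1/s_i}$. Suppose that $G$ is smooth and $\|\partial_i^kG\|_\infty\le Ch_i^{-k}$ for all $i$ and $0\le k\le m_i+1$. Leibniz' rule and the inequality $\min\{1,|t|/h_i\}\le(|t|/h_i)^{s_i-m_i}$ give
$$\|\nu G\|_{\mathbf s}\le C\delta^{-1}\sup_{\operatorname{supp}G}\nu.\tag{D.1}$$

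Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is supported in $[-1,1]$. Below, $\varepsilon\in(0,1)$ is a small constant, and $C$ does not depend on it.

### D.2. Perturbations where the density is of order one

Let $\delta:=((\log T)^{1+\iota}/T)^{1/(2+S')}$. We use a logarithmic profile in the first two variables, following the idea of the pointwise lower bound in [2].

Put $H:=h_3$ if $d\ge3$ and $H:=\sqrt{h_2}$ if $d=2$. Let $J:=1+\lfloor\log_2(H/h_2)\rfloor$, so that $J\asymp(\log T)^\iota$. Define
$$G(x):=\frac1J\sum_{k=0}^{J-1}\phi\Big(\frac{x_1}{2^kh_2}\Big)\phi\Big(\frac{x_2}{2^kh_2}\Big)\prod_{i\ge3}\phi\Big(\frac{x_i}{h_i}\Big).$$
The gradients of the summands in $(x_1,x_2)$ have disjoint supports, up to null sets. By scale invariance of the planar Dirichlet integral,
$$\|\partial_1G\|_{L^2}^2+\|\partial_2G\|_{L^2}^2\le C\delta^{S'}/J.$$
For $i\ge3$, the triangle inequality and $H\le h_i$ give
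$$\|\partial_iG\|_{L^2}\le\frac{C\delta^{S'/2}}{Jh_i}\sum_{k<J}2^kh_2\le\frac{C\delta^{S'/2}}J.$$

Take $\rho_0:=\nu$, $N:=\lfloor1/H\rfloor$, $x_j:=3jHe_1$ and $g_j:=\varepsilon\delta\,G(\cdot-x_j)$. Since $h_1\le h_2$, (D.1) gives $\|\nu g_j\|_{\mathbf s}\le C\varepsilon$. Moreover,
$$T\int|\nabla g_j|^2\nu\le C\varepsilon^2T\delta^{2+S'}/J\le C\varepsilon^2\log T.$$
We have $\log N\asymp\log T$ and $\nu(x_j)\ge c$. For small $\varepsilon$ and $\mathcal C_0\ge16r_0^2$, Lemma D.1 gives the lower bound $c\varepsilon\delta$.

### D.3. Traps

Now let $\delta:=(\log T/T)^{1/(1+S)}$. For large $T$ there is a point at which $\nu=\varepsilon\delta$. Move the origin to that point and write $U_r:=[-r,r]^d$. Then $\nu\asymp\varepsilon\delta$ on $U_3$.

*Construction.* Put
$$Q:=\prod_i[-h_i,h_i],\qquad\Phi(x):=\prod_i\phi(x_i/h_i),\qquad\chi:=\Phi-\Phi(4\,\cdot).$$
The function $\chi$ takes values in $[0,1]$, vanishes at zero and outside $Q$, and equals one on $\frac12Q\setminus\frac14Q$.

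Let $N:=\lfloor1/(4h_2)\rfloor$ and $p_j:=3jh_2e_2$. The boxes $p_j+Q$, $1\le j\le N$, are disjoint and lie in $U_1$. Define
$$w:=1-(1-h_1^2)\sum_{j=1}^N\chi(\cdot-p_j),\qquad\rho_0:=\frac{\nu w}Z,\qquad g_j:=\Phi(2(\cdot-p_j)).$$
Here $h_1^2\le w\le1$, and the normalising constant satisfies $1/2\le Z\le1$ for large $T$.

Applying (D.1) to $1-w$ and to $wg_j$ gives, for small $\varepsilon$,
$$\|\rho_0\|_{\mathbf s}+\|\rho_0g_j\|_{\mathbf s}\le L/2+C\varepsilon\le L.$$
Wherever $\nabla g_j\ne0$, we have $w=h_1^2$ and $|\nabla g_j|\le C/h_1$. Hence
$$T\int|\nabla g_j|^2\rho_0\le C\varepsilon T\delta|Q|\le C\varepsilon\log T.$$
Also $\log N\asymp\log T$ and $\rho_0(p_j)g_j(p_j)\ge c\varepsilon\delta$. Lemma D.1, applied at the points $p_j$, thus gives the lower bound $c\varepsilon\delta$, provided that the Poincaré constant of $\rho_0$ is bounded uniformly in $T$.

*The Poincaré inequality.* Let $g\in C_b^1$ and $\mathcal E:=\int|\nabla g|^2\nu w$. Let $\bar g$ be the Lebesgue mean of $g$ on $U_2\setminus U_1$. Fix a smooth $\zeta$ with values in $[0,1]$ that vanishes on $U_1$ and equals one outside $U_2$. Put $\tilde g:=\bar g+\zeta(g-\bar g)$.

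Since $d\ge2$, the interior of $U_2\setminus U_1$ is a fixed connected Lipschitz domain. It therefore satisfies the unweighted Poincaré inequality. As $\nu$ varies there by a bounded factor, and $w=1$ outside $U_1$, we get $\int|\nabla\tilde g|^2\nu\le C\mathcal E$. Subtract a constant from $g$ so that $\int\tilde g\,\nu=0$. Then (PI) for $\nu$ gives
$$\int_{U_2^c}g^2\nu\le C\mathcal E.\tag{D.2}$$

Next let $(x_1,x')\in U_2$ with $x_1\ge0$, and let $t\in[2,3]$. By Cauchy–Schwarz along the first coordinate,
$$g(x_1,x')^2\le2g(t,x')^2+2\Big(\int_{x_1}^3\frac{du}{w(u,x')}\Big)\int_0^3\big(|\partial_1g|^2w\big)(u,x')\,du.$$
Since $w(u,x')=1$ for $u>h_1$ and $w\ge h_1^2$ everywhere,
$$\int_{x_1}^3\frac{du}{w(u,x')}\le3+h_1^{-1}\mathbf 1_{\{x_1\le h_1\}}.$$
The integral of this bound over $x_1\in[0,2]$ is $7$. Integrate the preceding inequality over $x_1$, $t$ and $x'$, and treat $x_1\le0$ symmetrically. Since $\nu$ varies by a bounded factor on $U_3$, this yields
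$$\int_{U_2}g^2\nu\le C\int_{U_3\setminus U_2}g^2\nu+C\mathcal E .$$
Together with (D.2), it follows that $\int g^2\nu\le C\mathcal E$. Consequently,
$$\operatorname{Var}_{\rho_0}(g)\le\frac1Z\int g^2\nu w\le\frac{C\mathcal E}Z=C\int|\nabla g|^2\rho_0,$$
where $C$ depends only on $d$ and $r_0$. Taking $\mathcal C_*:=\max\{16r_0^2,2C\}$ completes the proof of Theorem 3.3. □

## REFERENCES

[1] AMORINO, C. (2021). Rate of estimation for the stationary distribution of jump-processes over anisotropic Hölder classes. *Electron. J. Stat.* **15** 5067–5116.

[2] AMORINO, C. and GLOTER, A. (2021). Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes. arXiv:2110.02774.

[3] BAKRY, D., GENTIL, I. and LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

[4] DALALYAN, A. and REISS, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: The multidimensional case. *Probab. Theory Related Fields* **137** 25–47.

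[5] DEXHEIMER, N., STRAUCH, C. and TROTTNER, L. (2020). Mixing it up: A general framework for Markovian statistics. arXiv:2011.00308.

[6] GILBARG, D. and TRUDINGER, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin.

[7] GLAESER, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** 203–210.

[8] GOLDENSHLUGER, A. and LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

[9] JIANG, B., SUN, Q. and FAN, J. (2018). Bernstein's inequalities for general Markov chains. arXiv:1805.10721.

[10] KIPNIS, C. and VARADHAN, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

[11] LEÓN, C. A. and PERRON, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* **14** 958–970.

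[12] LEPSKI, O. (2013). Multivariate density estimation under sup-norm loss: Oracle approach, adaptation and independence structure. *Ann. Statist.* **41** 1005–1034.

[13] PATSCHKOWSKI, T. and ROHDE, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44** 255–287.

[14] RAY, K. and SCHMIDT-HIEBER, J. (2015). A regularity class for the roots of non-negative functions. arXiv:1510.09054.

[15] STRAUCH, C. (2018). Adaptive invariant density estimation for ergodic diffusions over anisotropic classes. *Ann. Statist.* **46** 3451–3480.

[16] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
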